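# Event frequency versus convergence rate in distributed aggregative optimization with continuous messages, with applications to price-based energy management

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast event-triggered communication can solve the aggregative optimization problem of price-based energy management. There are $N$ agents with $m$-dimensional decisions, an affine price, and private smooth costs whose Hessians lie between two fixed positive bounds. All deterministic schemes of the following kind are considered: events occur at the ticks of a clock, triggering conditions are closed, and each event carries $d$ real numbers that depend continuously on the sender's cost. If the network generates $\nu\le1$ events per tick, the best worst-case exponential rate per tick on every connected graph is

$$\frac{\nu}{N-1}\Big[\frac1m\ln\frac{d+1}{\nu}+O(\ln N)\Big].$$

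The leading term is thus exact as $(d+1)/\nu\to\infty$ with the other data fixed. The impossibility part allows arbitrary interaction and local computation. It is proved with a weighted topological width. A scheme that uses exact arithmetic attains the leading term.

## 1 Introduction

In distributed aggregative optimization [10], each local objective depends on an agent's own decision and on an aggregate of all decisions. A basic instance is a group of distributed energy resources (DERs) that sell into one market. DER $i$ chooses outputs $x_i\in\mathbb R^m$ for $m$ periods at a private cost $c_i(x_i)$. The price is $p(\sigma)=p_0-bN\sigma$, where $\sigma=(1/N)\sum_jx_j$ and $b>0$. The DERs cooperate to solve

$$\min_x\ \sum_{i=1}^N\big[c_i(x_i)-p(\sigma)^Tx_i\big].\tag{1}$$

Cai, Xiao, Wei and Wang [6] treated such problems by gradient dynamics and an event-triggered consensus estimator that broadcasts $4m$ real numbers per event. They state exponential convergence with a positive minimum inter-event time, which amounts to $O(\ln(1/\varepsilon))$ events for accuracy $\varepsilon$. They leave open how the number of events and the convergence rate constrain each other.

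Existing lower bounds do not settle this question. Those in [2,15] count bits, whereas the messages in [6] are real vectors. Those in [3,14] allow real vectors but restrict how iterates are formed. Those in [1,11] concern exact computation with smooth messages. Moreover, the time of an event carries information, as quantified for linear stabilization in [8,13].

Counting dimensions does not settle it either. Krieg, Novak and Ullrich [9] showed that about $\log_2n$ adaptive continuous scalar measurements recover a vector of $\mathbb R^n$ to any precision. Related topological obstructions are studied in [5,7,16]. In that line of work a single unknown object is measured. In (1), several agents hold unknown functions, and each can use the others' messages to decide which part of its function to report.

This paper makes three contributions, all for the deterministic clocked schemes of Definition 1.

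(i) A lower bound on the worst-case error is proved for any $K$ events in $T$ ticks, even if every agent hears every broadcast. Up to a factor polynomial in $N$, each $N-1$ events reduce the error by at most $((d+1)\lceil T/K\rceil)^{1/m}$.

(ii) A scheme that matches the leading term is constructed on every connected graph. It combines the measurements of [9] with event timing. With (i), this answers the question of [6] in the worst-case sense, up to the additive term displayed in the abstract.

(iii) For fixed $N$, $d$ and problem data, the optimal rate is $\Theta(\nu\ln(1/\nu))$ as $\nu\to0$, while fixed schedules attain only $\Theta(\nu)$. Event triggering therefore gains exactly a logarithmic factor.

Section 2 defines the problem and the schemes. Section 3 proves both bounds. Section 4 discusses special cases and the role of the assumptions, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. Cubes are closed and parallel to the axes. For a vector $z=(z_v)$ with blocks indexed by a set, $z_J$ collects the blocks with $v\in J$.

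## 2 Problem formulation

Let $N\ge2$ agents communicate over a connected undirected graph. Fix $0<\mu<L$ and $G>0$.

**Assumption 1.** Every $c_i$ belongs to the class $\mathcal C$ of infinitely differentiable functions $c:\mathbb R^m\to\mathbb R$ with $\mu I\preceq\nabla^2c\preceq LI$ and $\|\nabla c(0)\|\le G$.

The objective in (1) is then strongly convex with a Lipschitz gradient, so it satisfies the assumptions of [6]. The class $\mathcal C$ carries the topology of locally uniform convergence of all derivatives.

Let $s_i=(\nabla c_i)^{-1}$ be the supply function of agent $i$. The optimality condition of (1) gives $x_i^*=s_i(\pi^*)$, where $\pi^*$ is the unique zero of

$$\Phi(\pi)=\frac{\pi-p_0}{2b}+\sum_{i=1}^Ns_i(\pi).\tag{2}$$

The map $\Phi$ is Lipschitz with constant $L_\Phi=N/\mu+1/(2b)$. It is strongly monotone with modulus $\mu_\Phi=N/L+1/(2b)$. Note that $L_\Phi/\mu_\Phi\le L/\mu$.

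A common clock divides time into slots $t=1,2,\dots$. The *history* of an agent lists the slots, senders and contents of all past broadcasts by itself and its neighbors.

**Definition 1.** A *scheme* with message dimension $d\ge1$ assigns to each agent, slot and history a closed set $F\subset\mathcal C$ and a continuous map $h:F\to\mathbb R^d$. Agent $i$ broadcasts in that slot if and only if $c_i\in F$, and it then sends $h(c_i)$. Each broadcast is one *event*. The decision $x_i(t)$ is an arbitrary function of $t$, $c_i$ and the agent's history.

The dependence of $F$ and $h$ on the history is unrestricted. A scheme may use the graph and all the constants above. Its *error* at time $T$ is the supremum of $\max_i\|x_i(T)-x_i^*\|$ over $\mathcal C^N$.

A scheme has *frequency* $\nu$ if its first $T$ slots contain at most $\nu T+O(1)$ events, uniformly over $\mathcal C^N$. It has *rate* $\rho$ if its error is $O(e^{-\rho T})$. Let $\rho^*(\nu)$ be the supremum of the rates of schemes with frequency $\nu$.

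**Remark 1.** The algorithm of [6] is a scheme with $d=4m$ when its triggering rule is checked at the ticks. For a given history, an agent's state solves a differential equation with known held inputs, so it is continuous in $c_i$. The condition $\|e_i\|\ge\beta_{i1}e^{-\beta_{i2}t}$ on the holding error $e_i$ is therefore closed. Definition 1 also permits messages containing Hessians, integrals of the cost or solutions of local subproblems.

## 3 Main Results

A fast scheme is designed first, and its optimality to leading order is proved afterwards. Both parts use the following classical covering.

**Covering fact.** For every $\eta>0$, there are $n+1$ locally finite families of cubes of diameter at most $\eta$ whose interiors cover $\mathbb R^n$, such that the cubes within each family are disjoint.

To see this, shift a fine lattice tiling of mesh $l$ by $jl/(n+1)$ in every coordinate, for $j=0,\dots,n$. Move all faces inward by $l/(4(n+1))$. Each coordinate of a point excludes at most one $j$.

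The next lemma is the construction of [9], extended to use timing and vector messages.

**Lemma 1.** *Let $k,\tau\ge1$ be integers, $B=(d+1)\tau$ and $n+1\le B^k$. Suppose that an agent holds a vector $\xi\in\mathbb R^n$ that depends continuously on its cost. For every $\eta>0$, it can convey $\xi$ to its neighbors within error $\eta$, using $k+1$ events in $k\tau+1$ slots.*

**Proof.** Let $E_j$ be the union of the $j$-th family of cubes. Repeat sets to obtain $B^k$ indices, and write $E_A=\bigcup_{j\in A}E_j$. The agents maintain a known index set $A$ with $\xi\in E_A$.

In a window of $\tau$ slots, split $A$ into equal groups $A_1,\dots,A_\tau$. The sender fires in the first slot $s$ with $\xi\in E_{A_s}$, which is a closed condition. Split $A_s$ into $d+1$ equal subgroups. The message lists the distances from $\xi$ to the unions belonging to the first $d$ subgroups. Replace $A$ by the first subgroup at distance zero, or by the last subgroup if there is none. This divides $|A|$ by $B$.

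After $k$ windows, one index $j$ remains. The last message evaluates at $\xi$ a continuous function that takes distinct constant values on the cubes of $E_j$. It identifies a cube containing $\xi$. ∎

**Theorem 1.** *Let $k,\tau\ge1$ be integers and $B=(d+1)\tau$. Under Assumption 1, every connected graph admits a scheme that runs in periods of $(N-1)(k+m+1)\tau$ slots, with at most $(N-1)(k+m+1)$ events per period. Its error after $j$ periods is at most*

$$C_0\big(16\sqrt m\,(L/\mu)\,B^{-k/m}\big)^j,\tag{3}$$

*where $C_0$ does not depend on $j,k,\tau$ or $d$.*

**Proof.** Fix a rooted spanning tree. At the start of a period, all agents know $\hat\pi$ and $r$ with $\|\hat\pi-\pi^*\|\le r$, and they use $x_i=s_i(\hat\pi)$. Their errors are at most $r/\mu$. Initially $\hat\pi=0$, and a valid $r$ follows from $\|s_i(0)\|\le G/\mu$ and (2).

If the factor in (3) is at least one, the agents do nothing. Otherwise, let $n$ be the largest integer with $mn^m+1\le B^k$. Then $n\ge B^{k/m}/4$ and $n\ge1$. Divide the cube with center $\hat\pi$ and half-side $r$ into $n^m$ equal cells, and put $\eta=L_\Phi\sqrt m\,r/n$.

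Starting from the leaves, each non-root agent evaluates $s_i$ at the cell centers and adds the tables decoded from its children. It sends the result by Lemma 1 with error $\eta/N$. The root thus obtains a table $\hat\Phi$ within $\eta$ of $\Phi$ at every center. The center nearest to $\pi^*$ gives $\min\|\hat\Phi\|\le2\eta$.

The root averages the centers $\pi$ with weights proportional to

$$\max\{0,\ \eta+\min\|\hat\Phi\|-\|\hat\Phi(\pi)\|\}.$$

This average is continuous in the root's cost. Every center of positive weight has $\|\Phi(\pi)\|\le4\eta$. Hence the average lies within

$$4\eta/\mu_\Phi\le16\sqrt m\,(L/\mu)B^{-k/m}r$$

of $\pi^*$. It becomes the new $\hat\pi$ and is sent down the tree one coordinate at a time, using at most $m(N-1)$ events and slots. Adding the counts from Lemma 1 completes the proof. ∎

For the lower bound, fix integers $K,T\ge1$ and set

$$M=\frac K{N-1},\qquad \tau=\Big\lceil\frac TM\Big\rceil,\qquad q=\frac1{2\tau},\qquad \zeta=\frac q{d+1}.$$

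For $a\in\{0,1\}$, define the integers $\Lambda_a=4(m+1)\zeta^{-a}$ and $t_a=2\Lambda_a$.

The hard costs hide the price in nested cubes, in the spirit of the curve-intersection instances used for bit complexity in [4]. Put

$$\alpha=\tfrac12\Big(\frac1\mu+\frac1L\Big),\qquad g=\Big(N\alpha+\frac1{2b}\Big)^{-1},\qquad \pi_0=\frac{gp_0}{2b}.$$

Choose a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]^m$ and has compact support in $(-1,1)^m$. Let $C_\chi$ bound the norms of the gradient and Hessian of $\xi\mapsto(y^T\xi)\chi(\xi)$ for all $y\in[-1,1]^m$. Set

$$\theta=\min\Big\{\frac\alpha4,\ \frac{1/\mu-1/L}{2C_\chi}\Big\},\qquad r_0=\frac{\alpha G}{2\theta C_\chi}.$$

Build a tree $\mathcal V$ whose leaves all have depth $2\lfloor M\rfloor+1$. Each node $v$ is a cube with center $\pi_v$ and half-side $r_v$. The root has center $\pi_0$ and half-side $r_0$. Write $\ell_v=g\theta r_v$, so that $N\ell_v\le r_v/4$.

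To obtain the children of $v$, divide the cube with center $\pi_v$ and half-side $N\ell_v$ into $(2N)^m$ *blocks* of side $\ell_v$. In each block, choose two cubes of side $\ell_v/2$ with disjoint interiors, labeled $a=0,1$. Divide cube $a$ into $n_a^m$ equal cubes, where $n_a=\lceil(Nt_a)^{1/m}\rceil$. These are the children of *type* $a$. Each block contains at least $Nt_a$ of them, and each such child $u$ satisfies

$$r_u/r_v=g\theta/(4n_a).\tag{4}$$

Let $Q=([-1,1]^m)^{\mathcal V}$. For $z\in Q$, define

$$\psi_z(\pi)=\theta\sum_{v\in\mathcal V}r_v\,z_v^T(\pi-\pi_v)\,\chi\Big(\frac{\pi-\pi_v}{r_v}\Big),$$

and let $c_z$ be the convex conjugate of $\frac\alpha2\|\pi\|^2+\psi_z(\pi)$. Its supply function is $\alpha\pi+\nabla\psi_z(\pi)$.

The term of $v$ is affine on the concentric cube of half-side $r_v/2$, which contains all descendants of $v$. Thus at most one term has a nonzero Hessian at any point, and $\|\nabla^2\psi_z\|\le\theta C_\chi$. Also $\|\nabla\psi_z\|\le2\theta C_\chi r_0=\alpha G$. It follows that $c_z\in\mathcal C$. By the implicit function theorem, $z\mapsto c_z$ is continuous.

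Suppose that agent $i$ has cost $c_{z^i}$ and that a node $v$ satisfies

$$\pi_v=\pi_0-\sum_{u\text{ strict ancestor of }v}\ell_u\sum_{i=1}^Nz_u^i.\tag{5}$$

If $v$ is a leaf, substitution in (2) gives

$$\pi^*=\pi_v-\ell_v\sum_iz_v^i,\qquad x_j^*=\alpha\pi^*+\theta\sum_{u\text{ on the path to }v}r_uz_u^j,\tag{6}$$

where the path includes $v$. Indeed, at this $\pi^*$ the terms on the path are affine, and all other terms vanish nearby.

The uncertainty left about an agent is a subset of $Q$. Open sets below are open relative to $Q$. For $J\subset\mathcal V$, call $S\subset Q$ *$J$-inessential* if some continuous $\varphi:Q\to([-1,1]^m)^J$ has $\varphi(z)\ne z_J$ for all $z\in S$. Otherwise call $S$ *$J$-essential*. The following properties are standard in dimension theory.

**Lemma 2.**

(a) *$Q$ is $J$-essential for every $J$.*

(b) *Inessentiality is preserved by shrinking $S$, by enlarging $J$, and by passing to a suitable open neighborhood of $S$.*

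(c) *If $S$ is $J$-inessential, $S'$ is $J'$-inessential and $J\cap J'=\emptyset$, then $S\cup S'$ is $(J\cup J')$-inessential.*

(d) *A finite union of disjoint open $J$-inessential sets is $J$-inessential.*

(e) *If $v\notin J$ and $S$ is $(\{v\}\cup J)$-essential, then $S\cap\{z_v=y\}$ is $J$-essential for every $y\in[-1,1]^m$.*

**Proof.** Part (a) is Brouwer's fixed point theorem. For (b), append constant components to $\varphi$, and note that $\{z:\varphi(z)\ne z_J\}$ is open. For (c), use $(\varphi,\varphi')$.

For (d), let $\varphi_\beta$ belong to the open set $U_\beta$. Choose a continuous $\delta_\beta:Q\to[0,1]$ that is positive exactly on $U_\beta$, and use $z_J+\sum_\beta\delta_\beta(\varphi_\beta-z_J)$. For (e), apply essentiality to the map $(y,\varphi)$. ∎

Let $J_v$ consist of $v$ and its descendants. A *weighted width* $W_v(S)\in[0,\infty]$ is now defined from the leaves upward.

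- For a child $u$ of $v$ and $s>0$, call $S$ *$(u,s)$-small* if either $s\ge1$ and $S$ is $J_u$-inessential, or $s<1$ and $W_u(S)<s$.
- For $\omega>0$, call an open set *$\omega$-weak at $v$* if, for some type $a$, it is $(u,\Lambda_a\omega)$-small for $t_a+1$ children $u$ of type $a$.

Then set

$$W_v(S)=\inf\ \max_{z\in Q}\sum_{\beta:\,z\in U_\beta}\omega_\beta.\tag{7}$$

The infimum runs over finite covers of $S$ by open sets $U_\beta$ that are $\omega_\beta$-weak at $v$. Thus $W_v(\emptyset)=0$. At a leaf, every nonempty set has infinite width.

Part (c) of the next lemma is a weighted form of Gromov's fiber inequality for Urysohn width [5,7].

**Lemma 3.**

(a) *$W_v$ is monotone and subadditive. If $W_v(S)<s$, then $S$ has an open neighborhood of width less than $s$.*

(b) *Let finitely many open sets satisfy $W_v(U_\beta)<s_\beta$. If $s>0$ and $\sum_{\beta:z\in U_\beta}s_\beta\le s$ for all $z$, then $W_v(\bigcup_\beta U_\beta)<s$.*

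(c) *If $Z$ is compact, $W_v(Z)\ge s>0$ and $h:Z\to\mathbb R^n$ is continuous, then some fiber of $h$ has width at least $s/(n+1)$.*

(d) *If $W_v(S)>\omega>0$, then for each $a$, $S$ is $(u,\Lambda_a\omega)$-small for at most $t_a$ children $u$ of type $a$.*

**Proof.** Part (a) follows from (7). Weakness passes to open subsets. For (b), intersect a nearly optimal cover of each $U_\beta$ with $U_\beta$, and combine the covers.

For (c), suppose that each fiber $h^{-1}(y)$ lies in an open set $U_y$ of width less than $s/(n+1)$. By compactness, $y$ has a neighborhood whose preimage in $Z$ lies in $U_y$. Extend $h$ continuously to $Q$. Apply the covering fact with cubes so small that each cube $D$ meeting $h(Z)$ lies in such a neighborhood, say that of $y(D)$. The finitely many sets $U_{y(D)}\cap h^{-1}(\operatorname{int}D)$ cover $Z$, and at most $n+1$ of them contain any point. Part (b) gives $W_v(Z)<s$, a contradiction.

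For (d), smallness extends to an open neighborhood by (a) and Lemma 2(b). Smallness for $t_a+1$ children would therefore place $S$ in a single $\omega$-weak set. ∎

The key step relates width to essentiality. It uses a weighted list coloring of barycentric cells, whose unweighted counterpart is related to Ostrand's coverings [12].

**Lemma 4.** *If $W_v(S)<1$, then $S$ is $J_v$-inessential. Moreover, for every child $u_0$ of $v$, $S$ is inessential for $J_v\setminus(\{v\}\cup J_{u_0})$.*

**Proof.** At a leaf, $S$ is empty. For other nodes, it suffices to prove the second claim, assuming the first for all children.

Take a cover in (7) whose weight is less than $1$ at every point. Separate its members by a type for which they are weak. Fix one type, and write $\Lambda=\Lambda_a$ and $t=2\Lambda$. Order the children of $v$. Each member $U_\beta$ has a list

$$u_\beta(1)<\dots<u_\beta(t)$$

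of children $u\ne u_0$ of this type for which it is $(u,\Lambda\omega_\beta)$-small. Also fix a total order of the indices $\beta$ in which heavier members come later.

Let $\delta_\beta\ge0$ be continuous and positive exactly on $U_\beta$. For a nonempty index set $A$, put

$$Y_A=\Big\{z:\ \min_{\beta\in A}\delta_\beta(z)>\max_{\beta\notin A}\delta_\beta(z)\Big\},$$

where an empty maximum is zero. These open sets cover $\bigcup_\beta U_\beta$, and $Y_A\subset\bigcap_{\beta\in A}U_\beta$. If $Y_A$ meets $Y_{A'}$, then one of $A,A'$ contains the other.

For $Y_A\neq\emptyset$, the weight $\omega(A)=\sum_{\beta\in A}\omega_\beta$ is less than $1$. Define

$$j(A)=\lfloor t\,\omega(A)\rfloor+1,\qquad u(A)=\max_{\beta\in A}u_\beta(j(A)),$$

and let $\beta(A)$ be the last index attaining this maximum. Let $U_{\beta,u}$ be the union of the sets $Y_A$ with $\beta(A)=\beta$ and $u(A)=u$. It is an open subset of $U_\beta$. If nonempty, it is $(u,\Lambda\omega_\beta)$-small.

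Fix $u$ and $z$. The sets $A$ with $z\in Y_A$ and $u(A)=u$ form a chain $A_1\subset\dots\subset A_l$. A strict increase of $j(A)$ along a chain strictly increases $u(A)$. Hence $j$ is constant on this chain, and $\omega(A_l\setminus A_1)<1/t$.

Each $\beta(A_i)$ either equals $\beta(A_1)$, or lies in $A_l\setminus A_1$ and is at least as heavy as $\beta(A_1)$. Consequently, if $z$ lies in two or more of the sets $U_{\beta,u}$, then

$$\sum_{\beta:\,z\in U_{\beta,u}}\omega_\beta<\frac2t=\frac1\Lambda.\tag{8}$$

By (8), each $U_{\beta,u}$ with $\Lambda\omega_\beta\ge1$ is disjoint from all other sets with the same $u$. It is $J_u$-inessential by smallness. The union of the remaining sets has $W_u<1$ by (8) and Lemma 3(b), so it is $J_u$-inessential by induction. Lemma 2(d) now shows that $\bigcup_\beta U_{\beta,u}$ is $J_u$-inessential.

Over both types, these unions cover $S$. Their index sets $J_u$, $u\ne u_0$, are disjoint, so Lemma 2(c) proves the claim. ∎

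**Theorem 2.** *There is a constant $C$, depending only on $m,\mu,L,G,b$, with the following property. Under Assumption 1, any scheme on any graph that generates at most $K$ events in $T$ slots on every instance has error at time $T$ at least*

$$N^{-C(M+1)}B^{-M/m},\qquad M=\frac K{N-1},\quad B=(d+1)\Big\lceil\frac TK\Big\rceil.\tag{9}$$

**Proof.** Every agent may be assumed to hear all broadcasts. An adversary maintains a node $v$ and compact sets $Z_1,\dots,Z_N\subset Q$. All instances in $Z_1\times\dots\times Z_N$ produce the same history so far. The blocks at strict ancestors of $v$ are constant on each $Z_i$ and satisfy (5). The argument has five steps.

*1) Invariant.* Each agent has an integer *debt* $k_i\ge0$. Let $j_i$ count the slots processed for agent $i$ since $v$ last changed. The schedule in Step 4 ensures $j_i\le\tau$. The adversary maintains the following conditions.

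- If $k_i=0$, there is a set $X_i$ with $W_v(X_i)\le j_iq$ such that $Z_i\cup X_i$ is $J_v$-essential.
- If $k_i\ge1$, then $W_v(Z_i)\ge(1-q)^{j_i}\zeta^{k_i}$.

Initially $v$ is the root, $Z_i=Q$, $X_i=\emptyset$ and $k_i=0$.

Since $\tau q=1/2$, Lemmas 4 and 2(c) give

$$k_i=0\ \Longrightarrow\ Z_i\text{ is }(\{v\}\cup J_u)\text{-essential for every child }u\text{ of }v.\tag{10}$$

*2) Processing one agent in one slot.* Let $F\subset Z_i$ be the compact set of parameters for which agent $i$ fires. Put $s=1$ if $k_i=0$, and $s=(1-q)^{j_i}\zeta^{k_i}$ otherwise.

If $W_v(F)\ge qs$, the agent fires. By Lemma 3(c), some fiber of its message on $F$ has width at least $\zeta s$. Replace $Z_i$ by that fiber and increase $k_i$ by one.

Otherwise, choose an open $U\supset F$ with $W_v(U)<qs$ and replace $Z_i$ by $Z_i\setminus U$. The agent is then silent. If $k_i=0$, add $U$ to $X_i$. If $k_i\ge1$, subadditivity gives $W_v(Z_i\setminus U)\ge(1-q)s$.

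In all cases, the invariant holds with $j_i$ increased by one.

*3) Descent of type $a$.* Suppose that $v$ is not a leaf and that some agent $i_0$ has debt zero. The adversary can move to a child of type $a$ and reduce every positive debt by $a$, as follows.

For each agent with $k_i\ge1$, apply Lemma 3(c) to the map $z\mapsto z_v$. This fixes its block at $v$. Since $(1-q)^\tau\ge1/2$, it leaves

$$W_v(Z_i)\ge\frac{\zeta^{k_i}}{2(m+1)}>\omega_i:=\frac{\zeta^{k_i}}{4(m+1)}.$$

Note that $\Lambda_a\omega_i=\zeta^{k_i-a}$. By Lemma 3(d), $Z_i$ is $(u,\zeta^{k_i-a})$-small for at most $t_a$ children of type $a$. Exclude these children. At most $(N-1)t_a$ are excluded in total.

For each debt-free agent other than $i_0$, restrict $Z_i$ to $z_v=0$. The sum $y=\sum_{i\ne i_0}z_v^i$ is now fixed and lies in $[-(N-1),N-1]^m$. The cube

$$\pi_v-\ell_v\big(y+[-1,1]^m\big)$$

has side $2\ell_v$ and lies in the union of the blocks. It therefore contains a whole block, and hence a child $u$ of type $a$ that was not excluded. Restrict $Z_{i_0}$ to the value of $z_v$ for which $\pi_v-\ell_v(y+z_v)=\pi_u$.

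Now (5) holds at $u$. Every debt-free agent has a $J_u$-essential set, by (10) and Lemma 2(e). For any other agent, $Z_i$ is not $(u,\zeta^{k_i-a})$-small. Thus it is $J_u$-essential if $k_i-a=0$, and it has $W_u(Z_i)\ge\zeta^{k_i-a}$ otherwise. The invariant holds at $u$ with the reduced debts, all $j_i=0$ and all $X_i=\emptyset$.

*4) Schedule.* Within each slot, process the agents one at a time. Whenever only one agent is debt-free, perform type-1 descents until at least two are. Step 2 changes only one debt, so a debt-free agent is always available. In addition, perform a type-0 descent after slots $\tau,2\tau,\dots$.

Each event adds one to the total debt, and each type-1 descent removes $N-1$. The sets $Z_i$ are nonempty, so the recorded events occur on an actual instance and number at most $K$. There are therefore at most $\lfloor M\rfloor$ type-1 descents. There are also at most $\lfloor T/\tau\rfloor\le\lfloor M\rfloor$ type-0 descents. Hence no leaf is reached during the $T$ slots. Afterwards, perform type-0 descents until $v$ is a leaf.

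*5) Two indistinguishable instances.* Some agent $i$ is debt-free, so $Z_i$ is $\{v\}$-essential. It thus contains points with $z_v=(1,0,\dots,0)^T$ and $z_v=(-1,0,\dots,0)^T$. Fix one point in each of the other sets.

An agent $j\ne i$ has the same cost and history in the two resulting instances. By (6), its optimal decisions differ by $2\alpha\ell_v$. The error is therefore at least $\alpha g\theta r_v$.

Finally, $g\ge N^{-1}(\alpha+1/(2b))^{-1}$ and $\tau\le(N-1)\lceil T/K\rceil$. Since $N\ge2$, the ratio in (4) is at least $N^{-C'}B^{-a/m}$, with $C'$ depending only on $m,\mu,L,b$. The path to $v$ has at most $2M+1$ steps, of which at most $M$ have type 1. Multiplying these ratios proves (9). ∎

**Corollary 1.** *Under Assumption 1, for every connected graph and $0<\nu\le1$,*

$$\frac{\nu\ln\big((d+1)\lfloor1/\nu\rfloor\big)}{m(N-1)}\ \le\ \rho^*(\nu)\ \le\ \frac{\nu\ln\big((d+1)\lceil1/\nu\rceil\big)}{m(N-1)}+\frac{C\nu\ln N}{N-1}.\tag{11}$$

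*The upper bound also holds for $\nu>1$.*

**Proof.** For the upper bound, apply Theorem 2 with $K=\nu T+O(1)$, $K\ge\nu T$, and let $T\to\infty$.

For the lower bound, use Theorem 1 with $\tau=\lfloor1/\nu\rfloor$. Pad each period with idle slots to length $\lceil(N-1)(k+m+1)/\nu\rceil$, and let $k\to\infty$. ∎

**Remark 2.** With $d$ fixed, a single period of Theorem 1 already attains the leading exponent per event as $k\to\infty$. To leading order, repeated feedback about the price is thus no better than sending whole supply curves up a tree. Theorem 2 also applies to any class of aggregative problems that contains (1) under Assumption 1.

## 4 Case studies

*Four DERs.* Take the dimensions of the first example in [6], namely $N=4$, $m=1$ and $d=4$, and let the costs range over $\mathcal C$. Suppose that the clock period is $\Delta$ seconds and that the network generates $R$ events per second, with $R\Delta\le1$. By (11), the best exponential rate per second is

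$$\frac R3\Big[\ln\frac5{R\Delta}+O(1)\Big].$$

For fixed $\Delta$ and $d$, no redesign of the estimator or triggering rule within Definition 1 sustains exponential convergence with $o(T)$ events. Nor can a scheme of bounded frequency converge faster than exponentially. In this sense, the order of the guarantee stated in [6] cannot be improved. Longer messages and a faster clock help only logarithmically.

*Fixed schedules.* Suppose that the broadcast slots do not depend on the costs. Deleting idle slots leaves at most $K$ slots, so Theorem 2 applies with $B=d+1$. The rate is then at most

$$\frac\nu{N-1}\Big[\frac{\ln(d+1)}m+C\ln N\Big].$$

For $\nu\le1$, Theorem 1 with $\tau=1$, padded as in Corollary 1, approaches the first term with a fixed schedule. Comparing with (11) gives the $\Theta(\ln(1/\nu))$ advantage of event triggering as $\nu\to0$.

*Role of the assumptions.* If messages may be discontinuous, one real number can encode an entire cost, and $O(N)$ events suffice. If the clock may be arbitrarily fast, Theorem 1 with $k=1$ reaches any accuracy with $(N-1)(m+2)$ events. If the costs are known to be quadratic, exchanging their coefficients solves (1) exactly. Some restriction on the messages, a finite timing resolution, and non-quadratic costs are thus all needed for a bound like (9).

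## 5 Conclusion

For deterministic clocked schemes with closed triggering conditions and continuous messages, the trade-off between event frequency and worst-case convergence rate in price-based aggregative optimization has been determined to leading order on every connected graph. The additive term in (11) remains undetermined, and it can dominate when $(d+1)/\nu$ is moderate. The matching scheme relies on exact real arithmetic, so it establishes sharpness but is not a practical design. Randomized schemes and noisy messages are not covered.

## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2):384–392, 1980.

[2] D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

[3] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.

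[4] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *ACM Symposium on Principles of Database Systems*, 2019.

[5] A. Balitskiy and A. Berdnikov. Waist of maps measured via Urysohn width. *Transactions of the American Mathematical Society*, 375, 2022.

[6] X. Cai, F. Xiao, B. Wei, and A. Wang. Distributed event-triggered aggregative optimization with applications to price-based energy management. arXiv:2309.13845, 2023.

[7] M. Gromov. Width and related invariants of Riemannian manifolds. *Astérisque*, 163–164:93–109, 1988.

[8] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti. The value of timing information in event-triggered control. *IEEE Transactions on Automatic Control*, 65(3):925–940, 2020.

[9] D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.

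[10] X. Li, L. Xie, and Y. Hong. Distributed aggregative optimization over multi-agent networks. *IEEE Transactions on Automatic Control*, 67(6):3165–3171, 2022.

[11] Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of solving a polynomial equation. *SIAM Journal on Computing*, 20(5):936–950, 1991.

[12] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the American Mathematical Society*, 71:619–622, 1965.

[13] J. Pearson, J. P. Hespanha, and D. Liberzon. Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders. *IEEE Transactions on Automatic Control*, 62(5):2286–2301, 2017.

[14] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. arXiv:1702.08704, 2017.

[15] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *Journal of Complexity*, 3(3):231–243, 1987.

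[16] M. Ullrich. A Borsuk–Ulam theorem for adaptive continuous measurements. arXiv:2610.33781, 2026.
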